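# The Sample Cost of a Value Dependency Set: a Square-Root Law and a Computational Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In structured cooperative multi-agent reinforcement learning, the *value dependency set* of an agent consists of the agents that can affect its rewards. We ask how many on-policy episodes are needed to estimate the policy gradient when this set has $D$ members and the dynamics are unknown. Score-function estimators need order $D$ episodes, even with an exact critic and an optimal baseline. We show that the minimax answer is $\sqrt D$. For finite local spaces and bounded in-degree, we construct an estimator whose mean squared error from $n$ episodes is $\tilde O(1/n+D/n^2)$. It needs no assumption on coverage, mixing or spatial decay. We prove a matching lower bound, up to logarithmic factors, for time-invariant networks with three states per agent and logarithmic horizon, even when every state is observed. We then show that the improvement cannot be achieved efficiently. Under the learning with errors assumption, no polynomial-time estimator reaches a fixed constant accuracy from $D^{1-\delta}$ episodes, for any $\delta>0$.

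## 1 Introduction

Policy gradient methods for multi-agent reinforcement learning (MARL) become noisy as the team grows, because each agent's learning signal contains the exploration noise of the others [2]. In many applications the dynamics are unknown, but the designer knows which agents are coupled. This knowledge can be used to remove part of the noise.

Syed and Bai [1] collect the state, observation and reward couplings in a multi-agent Bayesian network (MABN). They prove that an agent's action value function depends only on its value dependency set, and they base a partially decentralized training and decentralized execution (P-DTDE) scheme on this fact. They compare the total variances of two gradient estimators, but give no sample complexity bound.

Value dependency sets can be large even when all couplings are sparse. With bounded degrees, their size can grow exponentially with the horizon. The known guarantees for this setting pay at least linearly for that size, whether they use score functions [1, 3] or learn the whole network [9]. This leads to our question.

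*How many episodes does a value dependency set of size $D$ cost, if the MABN may be used in any way?*

**Contributions.**

- We give an estimator with mean squared error $\tilde O(1/n+D/n^2)$. Thus $\tilde O(\epsilon^{-2}+\sqrt D/\epsilon)$ episodes suffice for error $\epsilon$. The guarantee holds even when a typical new episode contains many local configurations absent from the data.
- We prove that both terms are necessary, up to logarithmic factors. The hard systems use secret sharing to hide the gradient from a learner who sees every state.
- We prove, under the learning with errors (LWE) assumption, that polynomial-time estimators cannot improve the exponent of the linear bound. In the worst case, the P-DTDE estimator is therefore quadratically wasteful in samples and yet essentially optimal among efficient estimators.

**Outline.** Section 2 states the model. Section 3 constructs the estimator. Section 4 gives the lower bounds and treats the team objective, and Section 5 discusses limitations. Related work and all proofs are in the supplementary material.

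## 2 Problem formulation

We use the finite-horizon model of [1], with agent set $\mathcal V=\{1,\dots,N\}$ and times $t=0,\dots,H-1$.

- The sets $\mathcal I^i_S$, $\mathcal I^i_O$ and $\mathcal I^i_R$ consist of $i$ and its in-neighbors in the state, observation and reward graphs.
- The initial global state has an arbitrary distribution.
- Given the past, agents act independently, with $a_i(t)\sim\pi_{\theta_i}(\cdot\mid s_{\mathcal I^i_O}(t))$.
- Given the past, next states are independent, with $s_i(t+1)\sim\mathcal P_i(\cdot\mid s_{\mathcal I^i_S}(t),a_{\mathcal I^i_S}(t))$.
- The reward $r_i(t)\in[0,1]$ is a function of $(s_{\mathcal I^i_R}(t),a_{\mathcal I^i_R}(t))$.

Graphs, kernels and rewards may vary with time. For $\gamma\in(0,1]$, put $w_t=\gamma^t/\sum_{t'<H}\gamma^{t'}$ and

$$J_j(\theta)=\mathbb E\sum_{t<H}w_t\,r_j(t),\qquad J=\sum_{j\in\mathcal V}J_j .$$

The MABN has nodes $s_i(t)$, $a_i(t)$ and $\mathcal Z_i(t)$, with parents given by the three index sets. We take $\mathcal Z_i(t)$ to be Bernoulli with mean $r_i(t)$, so the learner can draw it from the observed reward. The exponential link used in [1] gives the same graph. The *value dependency set* $\mathcal I^j_Q$ consists of the agents with a state or action node that has a directed path to some $\mathcal Z_j(t)$.

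**Assumption 2.1.** Every node has at most $K$ values and at most $K$ parent configurations, where $K\ge2$. The policies are positive and differentiable, and $\|\nabla_{\theta_i}\ln\pi_{\theta_i}\|\le B$.

The learner knows the graphs and the policy. It does not know the initial distribution, the kernels or the reward functions. It receives independent episodes generated by $\pi_\theta$, with all states, actions and rewards recorded.

Until Section 4.4 we fix an agent $j$ with $|\mathcal I^j_Q|\le D$ and estimate $g=\nabla_\theta J_j(\theta)$. The loss is $\mathbb E\|\hat g-g\|^2$ in the Euclidean norm. For an unbiased estimator this is the total variance studied in [1]. The norm of $g$ is bounded independently of $D$ (Lemma B.1), so an estimate is informative only once its error falls below a constant.

Throughout, $c$ and $C$ denote positive absolute constants. The notation $\tilde O$ hides logarithms and factors polynomial in $K$, $B$ and $H$.

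## 3 Table representation of the MABN and the square-root estimator

### 3.1 Construction of the tables

Keep only the nodes $\mathcal Z_j(t)$ and their ancestors, and merge the initial states into one root node. A *row* $e$ is a non-action node together with a configuration of its parents. Let $P_e$ be the unknown conditional law in that row. The root has a single row, and the total number of rows is at most

$$\Gamma=2KDH .$$

An episode can be generated from two independent tables, each with independent entries.

1. The *environment table* $Y$ holds a value $Y_e\sim P_e$ for each row.
2. The *policy table* $U$ holds an action $U_{i,t,o}\sim\pi_{\theta_i}(\cdot\mid o)$ for each retained action node $a_i(t)$ and each observation $o$.

Reading the tables in topological order produces the episode $X$. Let $V(X)$ be the set of rows it visits, and let $R=\sum_tw_t\mathcal Z_j(t)\in[0,1]$. Let $\Psi(U)=\nabla_\theta\ln\mathbb P_\theta(U)$ be the score of the whole policy table. Only the law of $U$ depends on $\theta$, so

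$$g=\mathbb E[R\,\Psi]. \tag{1}$$

For fixed $U$, the event $\{X=x\}$ constrains only the entries of $Y$ in $V(x)$. This gives the following property.

**Property 3.1.** Given $(U,X)$, the entries $Y_e$ with $e\notin V(X)$ are independent with laws $P_e$.

### 3.2 Conditioning on the rare rows

Let $F$ be a set of rows, which we call *frequent*. The *rare transcript* $W=W(X)$ lists the visited rows outside $F$ and the values read there. Define

$$\phi(y,w)=\mathbb E[R\,\Psi\mid Y_F=y,\ W=w]. \tag{2}$$

The learner can evaluate $\phi$ without knowing any $P_e$. Call a policy table $u$ *compatible* with $(y,w)$ if, when the network is run with $u$, $y$ and the values in $w$, the rows visited outside $F$ are exactly those listed in $w$. Then

$$\mathbb P(U=u,Y_F=y,W=w)=\mathbb P_\theta(u)\,\mathbf 1\{u\text{ compatible}\}\prod_{e\in F}P_e(y_e)\prod_{e\text{ in }w}P_e(w_e).$$

The unknown factors do not involve $u$. Hence $\phi(y,w)$ is the $\mathbb P_\theta$-weighted average of $R\Psi$ over compatible tables, and $R$ is determined by $(u,y,w)$.

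An episode does not reveal all of $Y_F$, so we fill the gaps with values from other episodes. For a table $L$ on $F$, let $L\oplus X$ be $L$ with the rows in $F\cap V(X)$ overwritten by the values seen in $X$.

The benefit is that the second moment of $\phi$ is controlled by the entropy of $W$, whatever the number of policy parameters. If every rare row has visit probability $\tilde O(1/n)$, this entropy is $\tilde O(D/n)$. Averaging $n$ episodes then produces the term $D/n^2$.

### 3.3 The estimator

Put $\nu=KHB^2$ and $\Lambda=\ln(\Gamma n)$.

**Algorithm 1.** The input is three batches of $n$ episodes. If $n<32\Lambda$, return $0$.

1. Count the visits $N_e$ to each row in the first batch. Set $F=\{e:N_e\ge16\Lambda\}$ and $m_e=\lfloor N_e/4\rfloor$.
2. For each $e\in F$, collect the first $m_e$ values read at $e$ in the second batch. If some row has too few, return $0$. Let $\hat P$ be the product over $F$ of the resulting empirical laws.
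3. Using the third batch $X_1,\dots,X_n$, compute
$$\tilde g=\frac1n\sum_{\ell=1}^n\mathbb E_{L\sim\hat P}\,\phi\big(L\oplus X_\ell,\,W(X_\ell)\big).$$
4. Return the projection $\hat g$ of $\tilde g$ onto the ball of radius $\sqrt{2\nu}$ about $0$.

**Theorem 3.2 (Square-root upper bound).** Under Assumption 2.1, Algorithm 1 satisfies

$$\mathbb E\|\hat g-g\|^2\le C\nu\left(\frac{\Lambda}{n}+\frac{KH\Lambda^2\,D}{n^2}\right). \tag{3}$$

Appendix B contains the proof. The main difficulty is that all $n$ terms share $\hat P$, and some rows of $\hat P$ rest on only logarithmically many samples. We control the resulting correlation with a vector-valued form of the revealment argument of Schramm and Steif [11].

## 4 Lower bounds

Let $D\ge4$ and $H=\lceil C_0\ln D\rceil$, where $C_0$ is a sufficiently large absolute constant. Let $\mathfrak M_D$ be the class of time-invariant systems with $\gamma=1$ and the following properties.

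- There are at most $D$ agents, each with three states and actions $\pm1$.
- The state graph has in-degree and out-degree at most two. The observation and reward graphs have no edges.
- Only agent $j$ is rewarded, so $J=J_j$.
- The policies are $\pi_{\theta_i}(a)\propto\exp(\theta_ia)$, evaluated at $\theta=0$.

Assumption 2.1 holds with $K=216$ and $B=1$. On this class, (3) equals $1/n+D/n^2$ up to logarithmic factors.

### 4.1 Variance of the P-DTDE estimator

Let $Q_j(t)=\mathbb E[\sum_{t'\ge t}w_{t'}r_j(t')\mid s(t),a(t)]$. For $i\in\mathcal I^j_Q$, the episodic form of the stochastic P-DTDE estimator averages

$$\sum_{t<H}\big(Q_j(t)-b_{i,t}\big)\,\nabla_{\theta_i}\ln\pi_{\theta_i}\big(a_i(t)\mid s_{\mathcal I^i_O}(t)\big) \tag{4}$$

over $n$ episodes. The baseline $b_{i,t}$ may be any function of $s(t)$ and $a_{-i}(t)$.

With zero baseline, (4) is unbiased and has norm at most $HB$, so the total error is at most $H^2B^2D/n$. The same holds with the sampled return in place of $Q_j(t)$, which gives a polynomial-time estimator.

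**Proposition 4.1.** For some system in $\mathfrak M_D$, the estimator (4) has total variance at least $\lfloor D/2\rfloor/(16n)$, with the exact critic and any baselines.

The example is a parity circuit, given in Appendix C.

### 4.2 A bound for all estimators

**Theorem 4.2 (Square-root lower bound).** Every estimator based on $n\ge1$ episodes satisfies

$$\sup_{\mathfrak M_D}\mathbb E\|\hat g-g\|^2\ge c\left(\frac1n+\frac{\min\{1,\,D/n^2\}}{\ln^6(2n)}\right). \tag{5}$$

If $n\le c\sqrt D/\ln^3D$, the left side is at least $c$.

The proof is in Appendix D. The hard network computes an inner product between about $D/n$ actions and a hidden sign vector. It stores enough one-time masks that its states reveal nothing else about that vector over $n$ episodes.

### 4.3 A bound for polynomial-time estimators

We use the standard decisional LWE assumption with polynomial modulus [17].

**Assumption 4.3 (LWE).** Let $m(\lambda)$ and $q'(\lambda)$ be polynomially bounded, with $q'$ a power of two. There is an error law on the integers in $[-\lambda,\lambda]$ for which no probabilistic polynomial-time algorithm distinguishes $(A,As+\xi)$ from $(A,u)$ with non-negligible advantage. Here $A\in\mathbb Z_{q'}^{m\times\lambda}$, $s\in\mathbb Z_{q'}^\lambda$ and $u\in\mathbb Z_{q'}^m$ are uniform, and $\xi$ has independent entries from the error law.

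**Theorem 4.4 (Computational gap).** There is an absolute constant $c>0$ with the following property. Under Assumption 4.3, for every $\delta\in(0,1)$, every randomized estimator that runs in time polynomial in $D$ and uses $\lfloor D^{1-\delta}\rfloor$ episodes satisfies

$$\sup_{\mathfrak M_D}\mathbb E\|\hat g-g\|^2\ge c$$

for infinitely many $D$.

Appendix E gives the reduction. Table 1 collects the results.

**Table 1.** Episodes needed for a sufficiently small constant error on $\mathfrak M_D$.

| Estimator | Episodes |
|---|---|
| P-DTDE, exact critic and best baseline | $\tilde\Theta(D)$ |
| Best polynomial-time estimator, under LWE | $\tilde O(D)$, and not $O(D^{1-\delta})$ for any $\delta>0$ |
| Best estimator | $\tilde\Theta(\sqrt D)$ |

### 4.4 The team objective

The gradient dependency set of agent $i$ is $\mathcal I^i_{\rm GD}=\{j:i\in\mathcal I^j_Q\}$.

**Corollary 4.5.** Suppose that all value dependency sets and gradient dependency sets have size at most $D$. Then $\nabla_\theta J$ can be estimated with mean squared error at most $ND$ times the right side of (3).

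Conversely, let $N\ge D\ge8$. Over such systems with $K=216$, $B=1$ and $H=O(\ln D)$, every estimator has worst-case error at least $cND$ times the right side of (5).

The proof is in Appendix F.

## 5 Conclusions

A value dependency set of size $D$ costs about $\sqrt D$ episodes statistically and, under LWE, about $D$ episodes in polynomial time. Since $H=O(\ln D)$ in the hard systems, both costs can be exponential in the horizon, even with on-policy data and bounded degrees.

These results have limitations. They concern gradient estimation at one policy with finite local spaces, and the logarithmic factors are not sharp. Direct evaluation of Algorithm 1 takes exponential time. The lower bounds are worst-case over graphs. They also concern episodes started from the initial distribution, and do not apply to a simulator that can be reset to arbitrary states. It remains open which graph families allow the square-root rate in polynomial time.

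---

# Supplementary Material

## A Related work

**Variance of multi-agent policy gradients.** The closest works are [1] and [3], which remove rewards that an action cannot affect. Le and Ta [3] refine the pruning by using the time an influence takes to arrive. In the example of Proposition 4.1 their estimator still has variance of order at least $D/n$, since every input reaches the output before any reward is paid. Kuba et al. [2] derive optimal baselines. Yang and Liu [4] obtain per-agent variance independent of the team size, using an analytical reference model and a modified gradient. Truncation methods [5] rely on spatial decay.

**Statistical limits.** Bagnell and Ng [6] prove a roughly linear lower bound in the number of agents when only a global reward is observed. In our hard systems every local reward and every intermediate state is observed. Kallus and Uehara [7] find the asymptotic efficiency bound for policy gradients in a fixed MDP, a limit in which a term of order $D/n^2$ vanishes. Learning a Bayesian network in total variation takes a number of samples linear in its size, while certain testing problems have square-root complexity [9]. Our target is a vector with up to $D$ blocks.

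**Ideas used in the upper bound.** Fixing the randomness of the environment in advance is the device of [8]. Recombining observed transitions appears in [20] and, for factored dynamics, in [10]. Lemma B.1 is a standard sub-Gaussian information inequality of the kind used in [12]. Lemma B.2 is the orthogonality step of [11]. What we add is the conditioning on the rare transcript and the analysis that combines these tools.

**Ideas used in the lower bounds.** Masks that cancel in a sum are classical in secure computation [13]. Secret sharing and random assignment to buckets are used to withstand a bounded number of uses in [14, 15]. Computing on ciphertexts and masking only the decryption follows [16]. Cryptographic gaps in sample complexity go back to [18], and [19] proves lattice-based hardness for learning from traces produced by several circuits.

## B Proof of Theorem 3.2

Block $i$ of $\Psi$ is a sum of at most $KH$ independent centered vectors of norm at most $B$, and the blocks are independent. By Hoeffding's lemma,

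$$\mathbb E\exp\langle v,\Psi\rangle\le\exp(\nu\|v\|^2/2)\quad\text{for all }v. \tag{6}$$

**Lemma B.1.** For every event $A$ of probability $p>0$ and every vector $v$,

$$\|\mathbb E[R\Psi\mid A]\|^2\le2\nu\Big(1+\ln\frac1p\Big),\qquad \mathbb E\big[\langle v,\Psi\rangle^2\mathbf 1_A\big]\le4\nu\|v\|^2p\Big(1+\ln\frac1p\Big).$$

In particular, $\|g\|^2\le2\nu$.

*Proof.* Let $f=R\mathbf 1_A$ and $\mu=\mathbb Ef\le p$. We may assume $\mu>0$. Jensen's inequality under the density $f/\mu$, together with (6), gives

$$\langle v,\mathbb E[f\Psi]\rangle/\mu\le\ln(1/\mu)+\nu\|v\|^2/2 .$$

Optimizing over $v$ yields $\|\mathbb E[f\Psi]\|^2\le2\nu\mu^2\ln(1/\mu)$. The first claim follows because $x^2(1+\ln(1/x))$ increases on $(0,1]$.

For the second claim take $\|v\|=1$. Averaging (6) over Gaussian multiples of $v$ gives $\mathbb E\exp(\langle v,\Psi\rangle^2/(4\nu))\le\sqrt2$. Jensen's inequality conditionally on $A$ then gives $\mathbb E[\langle v,\Psi\rangle^2\mid A]\le4\nu\ln(\sqrt2/p)$. ∎

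For each $e\in F$, choose an orthonormal basis of $L^2(P_e)$ containing the constant $1$. Let $\{\chi_\alpha\}$ be the product basis, and let $S_\alpha$ be the set of rows at which $\chi_\alpha$ has a nonconstant factor. Let $A_\alpha$ be the event that $V(X)$ meets $S_\alpha$.

**Lemma B.2.** Fix $k\ge1$ and condition on $U=u$. For coefficients $c_\alpha$ in a Euclidean space, put

$$h=\sum_{|S_\alpha|=k}c_\alpha\chi_\alpha(Y_F),\qquad h^{\rm in}=\sum_{|S_\alpha|=k}c_\alpha\chi_\alpha(Y_F)\mathbf 1_{A_\alpha},\qquad h^{\rm out}=h-h^{\rm in}.$$

Then $\mathbb E[h^{\rm out}\mid u,X]=0$ and

$$\mathbb E\big[\|h^{\rm in}\|^2\mid u\big]=\sum_{|S_\alpha|=k}\|c_\alpha\|^2\,\mathbb P(A_\alpha\mid u).$$

*Proof.* Condition also on $X$ and apply Property 3.1. Each term of $h^{\rm out}$ is a basis function on exactly $k$ unvisited rows, so it has mean zero. Each term of $h^{\rm in}$ depends on fewer than $k$ unvisited rows. Hence the two parts are conditionally orthogonal, and

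$$\mathbb E[\|h^{\rm out}\|^2\mid u,X]=\sum_\alpha\|c_\alpha\|^2(1-\mathbf 1_{A_\alpha}).$$

Average over $X$ and subtract from $\mathbb E[\|h\|^2\mid u]=\sum_\alpha\|c_\alpha\|^2$. ∎

We now prove the theorem. If $n<32\Lambda$, then (3) follows from $\|g\|^2\le2\nu$. Assume $n\ge32\Lambda$, so that the root row lies in $F$.

**Step 1: the first two batches.** Let $p_e=\mathbb P(e\in V(X))$. By Chernoff bounds, the following hold for all rows except with probability $2\Gamma\exp(-\Lambda)=2/n$:

- if $np_e\ge8\Lambda$, then $np_e/2\le N_e\le2np_e$;
- if $np_e<8\Lambda$, then $N_e<16\Lambda$.

Fix a first batch with these properties. Then

$$p_e\ge\frac{8\Lambda}n,\quad\max\Big\{4,\frac{np_e}{16}\Big\}\le m_e\le\frac{np_e}2\quad(e\in F),\qquad p_e<\frac{32\Lambda}n\quad(e\notin F). \tag{7}$$

By another Chernoff bound, the second batch supplies too few values with probability at most $1/n$.

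Generate the second batch by giving each row an independent infinite stack of samples from $P_e$, with each visit consuming the next sample. Redefine $\hat P$ using the first $m_e$ samples of each stack, whether or not they are consumed. This agrees with the algorithm whenever its second step succeeds, and these samples are exactly independent.

Projection does not increase the distance to $g$, and the squared error of the algorithm never exceeds $8\nu$. The failure events therefore contribute at most $24\nu/n$. It remains to bound $\mathbb E\|\tilde g-g\|^2$ for the redefined $\hat P$.

**Step 2: the third batch.** For each $e\notin F$, consider the variable that records either "unvisited" or the value read. Its entropy is at most $p_e(1+\ln(K/p_e))$, which increases in $p_e$. These variables determine $W$. By (7), the entropy $\eta$ of $W$ satisfies

$$\eta\le32\,\Gamma\Lambda^2/n. \tag{8}$$

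Write $\phi=\phi(Y_F,W)$. Since $U$ is independent of $Y_F$, Lemma B.1 applies conditionally on $Y_F$ to each event $\{W=w\}$. Averaging, and using that conditioning reduces entropy, gives

$$\mathbb E\|\phi\|^2\le2\nu(1+\eta). \tag{9}$$

If $L\sim\bigotimes_{e\in F}P_e$ is independent of $X$, then $(X,L\oplus X)$ has the law of $(X,Y_F)$ by Property 3.1. Define

$$\Phi(L)=\mathbb E_X\,\phi(L\oplus X,W(X)).$$

By (1) and (2), $\mathbb E\Phi(L)=g$.

Given $\hat P$, the summands of $\tilde g$ are independent with mean $\mathbb E_{\hat P}\Phi$. A draw from $\hat P$ has unconditional law $\bigotimes P_e$, so Jensen's inequality and (9) give

$$\mathbb E\|\tilde g-g\|^2\le\frac{2\nu(1+\eta)}n+\mathbb E\big\|\mathbb E_{\hat P}\Phi-g\big\|^2. \tag{10}$$

Expand $\Phi=\sum_\alpha\Phi_\alpha\chi_\alpha$. The variables $\mathbb E_{\hat P}\chi_\alpha$ are products of empirical means from independent rows. They are orthogonal, with second moments $\prod_{e\in S_\alpha}m_e^{-1}$. Thus

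$$\mathbb E\big\|\mathbb E_{\hat P}\Phi-g\big\|^2=\sum_{S_\alpha\ne\emptyset}\|\Phi_\alpha\|^2\prod_{e\in S_\alpha}\frac1{m_e}. \tag{11}$$

**Step 3: a bound at each degree.** Let $p_\alpha=\mathbb P(A_\alpha)$. We claim that for every $k\ge1$,

$$\Sigma_k:=\sum_{|S_\alpha|=k}\frac{\|\Phi_\alpha\|^2}{p_\alpha}\le8\nu\Lambda+4\nu(1+\eta). \tag{12}$$

Take $c_\alpha=\Phi_\alpha/p_\alpha$ in Lemma B.2. Then

$$\Sigma_k=\sum_\alpha p_\alpha\|c_\alpha\|^2=\mathbb E\|h^{\rm in}\|^2,\qquad \Sigma_k=\mathbb E\big\langle\phi(L\oplus X,W),\,h(L)\big\rangle .$$

In the last expression, the first factor does not depend on the entries $L_e$ with $e\in V(X)$. Integrating them out removes every term of $h(L)$ whose support meets $V(X)$. Therefore

$$\Sigma_k=\mathbb E\langle\phi,h^{\rm out}\rangle=\mathbb E\langle\phi,h\rangle-\mathbb E\langle\phi,h^{\rm in}\rangle .$$

Since $h$ is a function of $Y_F$, (2) gives $\mathbb E\langle\phi,h\rangle=\mathbb E\langle R\Psi,h\rangle$. Since $R\Psi$ is a function of $(U,X)$, Lemma B.2 gives $\mathbb E\langle R\Psi,h^{\rm out}\rangle=0$. Hence

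$$\Sigma_k=\mathbb E\big[R\langle\Psi,h^{\rm in}\rangle\big]-\mathbb E\langle\phi,h^{\rm in}\rangle. \tag{13}$$

For each $u$, apply Lemma B.2 with the scalar coefficients $\langle\Psi(u),c_\alpha\rangle$. Then apply Lemma B.1, noting that $1+\ln(1/p_\alpha)\le\Lambda$ by (7). We obtain

$$\mathbb E\langle\Psi,h^{\rm in}\rangle^2=\sum_\alpha\mathbb E\big[\langle\Psi,c_\alpha\rangle^2\mathbf 1_{A_\alpha}\big]\le4\nu\Lambda\,\Sigma_k .$$

Cauchy–Schwarz in (13), with (9), now gives

$$\Sigma_k\le\Big(\sqrt{4\nu\Lambda}+\sqrt{2\nu(1+\eta)}\Big)\sqrt{\Sigma_k},$$

which proves (12).

**Step 4: summation.** If $|S_\alpha|=k$, a union bound and (7) give

$$p_\alpha\prod_{e\in S_\alpha}\frac1{m_e}\le4^{1-k}\sum_{e\in S_\alpha}\frac{p_e}{m_e}\le\frac{16k\,4^{1-k}}n .$$

Since $\sum_kk4^{1-k}<2$, the quantity (11) is at most $32\max_k\Sigma_k/n$. Combining this with (8), (10) and (12) proves (3). ∎

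## C Circuits as multi-agent systems

### C.1 The encoding and the proof of Proposition 4.1

Consider a Boolean circuit with fan-in and fan-out at most two. Its inputs are $m$ bits encoding $a\in\{\pm1\}^m$ and some fair coins. Assign to each input and gate an agent with states $\{0,1,\bot\}$, and use the wiring as the state graph.

- An input agent starts at $\bot$, stores its first action and keeps it.
- A coin agent starts at an independent fair bit and keeps it.
- A gate agent stays at $\bot$ until all its inputs differ from $\bot$, and then applies its truth table.
- The output agent $j$ earns reward $1$ whenever its state is $1$.

All other actions are ignored. The time at which each agent settles depends only on the wiring. An episode is therefore a known function of the wire values and of independent irrelevant actions.

If the depth is at most $H/2-1$, the return is $\rho$ times the output, where $\rho\in[1/2,1]$ depends only on the wiring. In the coordinates of the input agents,

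$$g=\rho\,\mathbb E[a\cdot\mathrm{out}]. \tag{14}$$

The other coordinates of $g$ vanish, and we discard them.

In the circuits below, large fan-out occurs in a bounded number of stages. We remove it with trees of copy gates. This multiplies the size by a constant and adds $O(\log\text{size})$ to the depth. We also use that a tree of ripple-carry adders sums $k$ numbers modulo $2^b$ with size $O(kb)$ and depth $O(b+\log k)$.

*Proof of Proposition 4.1.* Take $m=\lfloor D/2\rfloor$ inputs and a balanced tree computing $(1+\prod_ka_k)/2$. Fix an input agent $i$, and condition on $s(0)$ and $a_{-i}(0)$. The terms of (4) with $t\ge1$ have conditional mean zero, because neither $Q_j(t)$ nor $b_{i,t}$ depends on $a_i(t)$. The term with $t=0$ has conditional mean $(\rho/2)\prod_{k\ne i}a_k$. Each of the $m$ coordinates thus has variance at least $\rho^2/4\ge1/16$ per episode. ∎

### C.2 A masked inner product

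For an integer $\beta\ge1$, let $\mu_\beta$ be the law on $\mathbb Z$ proportional to $(\beta-|x|)_+^2$. If $\eta\sim\mu_\beta^{\otimes n}$ and $d\in\mathbb Z^n$, then

$$\mathrm{TV}(\eta,\eta+d)\le\sqrt3\,\|d\|/\beta. \tag{15}$$

Indeed, the normalizing constant is at least $2\beta^3/3$, so a unit shift moves $\sqrt{\mu_\beta}$ by at most $\sqrt3/\beta$ in $\ell^2$. Now use the triangle inequality, subadditivity of squared Hellinger distance, and $\mathrm{TV}(P,P')\le\|\sqrt P-\sqrt{P'}\|_2$.

From here on, $\tau=\lceil\log_2(600n)\rceil\ge10$.

**Lemma C.1.** Let $q=2^b$, and let each coordinate of the input $x\in\mathbb Z^k$ take one of two fixed values. There is a wiring of size $O(kn\tau^3(b+\tau))$ and depth $O(b+\tau+\log k)$, and for each secret $\sigma\in\mathbb Z_q^k$ a distribution over truth tables, with the following properties.

(a) For every choice of tables, the circuit outputs $\langle\sigma,x\rangle+\zeta\pmod q$. The integer $\zeta$ depends only on the tables and the coins, and $|\zeta|\le\tau(\beta-1)$.

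(b) Draw the tables once and run the circuit on $x_1,\dots,x_n$ with fresh coins. There is an event $\mathcal A$, depending only on the coins, with $\mathbb P(\mathcal A)\ge0.99$. Conditionally on $\mathcal A$, the joint law of all wire values can be simulated without knowing $\sigma$ from the pairs

$$\big(x_\ell,\ \langle\sigma,x_\ell\rangle+\eta_\ell\bmod q\big),\qquad\ell\le n,$$

where the $\eta_\ell$ are independent with law $\mu_\beta$. The simulator runs in expected time polynomial in the size and in $\beta$.

*Proof.* Choose powers of two $M\in[n,2n)$ and $G\in[\tau^2,2\tau^2)$. We speak of $M$ buckets, $\tau$ shares per bucket and $G$ slots per share.

*Hidden data.* Independently for each bucket $w$, choose shares $\sigma^{w,1},\dots,\sigma^{w,\tau}\in\mathbb Z_q^k$ uniformly subject to having sum $\sigma$. Independently for each bucket $w$, share $l$ and slot $d$, draw $\eta^{w,l,d}\sim\mu_\beta$. Then draw a mask $\omega^{w,l,d}\in\mathbb Z_q^k$ uniformly subject to its coordinates summing to $\eta^{w,l,d}$.

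*One run.* The coins select a uniform bucket $w$ and independent uniform slots $d_1,\dots,d_\tau$. The circuit reads the numbers

$$y_{l,i}=\omega^{w,l,d_l}_i+x_i\,\sigma^{w,l}_i,\qquad l\le\tau,\ i\le k,$$

and adds them. The sum is $\langle\sigma,x\rangle+\sum_l\eta^{w,l,d_l}$, which proves (a).

*Wiring.* For each $(w,l,d,i)$ and each value of $x_i$, a selector tests whether that bucket, slot and input value occur. It is a conjunction of $O(\tau)$ literals. The selector feeds $b$ one-input gates, one for each bit of the stored number. Such a gate copies the selector if the bit is $1$ and outputs $0$ otherwise. OR trees collect the $y_{l,i}$, and an adder tree sums them. There are $O(kn\tau^3)$ selectors, which gives the stated size and depth.

Only the one-input gates depend on the hidden data, and they output $0$ when not selected. Thus every wire is a fixed function of $x$, the coins and the numbers $y_{l,i}$.

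*The event.* Let $\mathcal A$ be the event that each bucket $w$ has a share $l(w)$ for which the runs in that bucket choose distinct slots. A bucket receives at least $\tau$ runs with probability at most $\binom n\tau M^{-\tau}\le1/\tau!\le2^{1-\tau}$. Given fewer runs, each share independently has a repeated slot with probability at most $\binom\tau2/G\le1/2$. Hence $\mathbb P(\mathcal A^c)\le3M2^{-\tau}\le0.01$.

*Simulation.* Draw the coins conditionally on $\mathcal A$. In each bucket, the shares other than $l(w)$ are independent and uniform, whatever $\sigma$ is. Draw them and their masks, and compute the corresponding readings.

For share $l(w)$, each run $\ell$ uses a mask that no other run uses. Call its noise value $\eta_\ell$. Given the shares and the noise values, these reading vectors are independent. The vector of run $\ell$ is uniform subject to having coordinate sum

$$\langle\sigma,x_\ell\rangle+\eta_\ell-\sum_{l\ne l(w)}\langle\sigma^{w,l},x_\ell\rangle .$$

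The simulator knows this sum. The $\eta_\ell$ are independent with law $\mu_\beta$, and are independent of everything it drew earlier. This proves (b). ∎

### C.3 Recovering a hidden vector from the gradient

**Lemma C.2.** Let $z\in\{\pm1\}^m$ and let $q\ge280\sqrt m$ be a power of two. Suppose a circuit computes $o=\langle z,a\rangle+\zeta\pmod q$, where $\zeta$ is independent of $a$ and $|\zeta|\le q/4$. One can append $O(\log q)$ gates and coins so that, for every estimate $\hat g$, the vector $\hat z=q\hat g/\rho$ satisfies

$$\|\hat z-z\|\le2q\,\|\hat g-g\|+\sqrt m/10. \tag{16}$$

*Proof.* Represent $o$ in $[-q/2,q/2)$. Compare $o+q/2$ with a uniform number in $\{0,\dots,q-1\}$, so that the output is $1$ with probability $1/2+o/q$.

Put $T=\langle z,a\rangle$ and write $o/q=(T+\zeta)/q+f$. If $|T|<q/4$, then $f=0$. Otherwise $|f|\le3/4+|T|/q\le16T^2/q^2$. Since $\mathbb ET^4\le3m^2$, we have $\mathbb Ef^2\le768m^2/q^4$.

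By (14), $g/\rho=z/q+\mathbb E[af]$. Bessel's inequality gives $\|qg/\rho-z\|\le28m/q\le\sqrt m/10$, and (16) follows from $\rho\ge1/2$. ∎

**Lemma C.3.** Let $z$ be uniform on $\{\pm1\}^m$. If $\hat z$ is a function of $n$ elements of $\mathbb Z_q$ and of randomness independent of $z$, then

$$\mathbb P\big(\|\hat z-z\|\le\sqrt m/2\big)\le q^n\exp(-m/8).$$

*Proof.* Fix the independent randomness, so that $\hat z$ has at most $q^n$ possible values. If a fixed vector is within $\sqrt m/2$ of $z$, its signs disagree with $z$ in at most $m/4$ places. By Hoeffding's inequality this has probability at most $\exp(-m/8)$. Take a union bound. ∎

## D Proof of Theorem 4.2

Each part bounds the average error under a prior on $\mathfrak M_D$.

**The term $1/n$.** Use one agent that moves from $\bot$ to $1$ with probability $1/2+za/(8\sqrt n)$, moves to $0$ otherwise, and then stays. It is rewarded in state $1$, and $z$ is a uniform sign. Then $g=\rho z/(8\sqrt n)$ with $\rho\ge1/2$. By Pinsker's inequality, the two laws of the data are within total variation $1/2$. The two-point bound gives error at least $c/n$.

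**The term $D/n^2$.** Let $z$ be uniform on $\{\pm1\}^m$, with $m\le n$. Apply Lemma C.1 with $x=a$, $\sigma=z$, $\beta=\lceil7\sqrt n\rceil$, and $q$ the power of two in $[4\tau\beta,8\tau\beta)$. Then $q\ge280\sqrt m$ and $|\zeta|\le q/4$, so Lemma C.2 applies.

The system has at most $C_1mn\tau^4$ agents and depth $O(\tau)$. Choose

$$m=\min\big\{n,\ \lfloor D/(C_1n\tau^4)\rfloor\big\}.$$

If $m=0$, then $D/(n^2\tau^6)\le C_1/n$, and the first part already gives (5). Otherwise $n\le D$, so the depth is $O(\ln D)$ and the system lies in $\mathfrak M_D$.

Condition on $\mathcal A$ and generate the data with the simulator. Flipping $z_i$ shifts each of its $n$ noisy inputs by $\pm2$. By (15), this changes the law of the data by at most $2\sqrt3/7<1/2$ in total variation.

Since $(v-1)^2+(v+1)^2\ge2$ for all real $v$, it follows that $\mathbb E[(\hat z_i-z_i)^2\mid\mathcal A]\ge1/2$. Summing over $i$ gives $\mathbb E\|\hat z-z\|^2\ge0.49m$. By (16) and Minkowski's inequality,

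$$\mathbb E\|\hat g-g\|^2\ge\frac{0.09\,m}{q^2}\ge\frac{c\,m}{n\tau^2}\ge\frac{c'\min\{1,D/n^2\}}{\tau^6}.$$

Taking the larger of the two bounds proves (5).

**Constant error.** Use the same construction with $\beta=1$, so that there is no noise. Take $m=\lceil C_2n\tau\rceil$, and let $q$ be the power of two in $[280\sqrt m,560\sqrt m)$. For a large constant $C_2$ we have $q^n\exp(-m/8)\le0.01$. The system has $O(n^2\tau^5)$ agents and depth $O(\tau)$, so it lies in $\mathfrak M_D$ when $n\le c\sqrt D/\ln^3D$.

By Lemmas C.1 and C.3, $\|\hat z-z\|>\sqrt m/2$ with probability at least $0.98$. On that event, (16) gives $\|\hat g-g\|>1/2800$. ∎

## E Proof of Theorem 4.4

The systems of Appendix D store masks for every input agent, so their size is about $mn$. Here we encrypt $z$ and mask only a short decryption key, which reduces the size to nearly $m+n$.

**Parameters.** Fix an integer $r\ge2$ with $(r+2)\delta\ge3$. For large $\lambda$, put

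$$m=\lambda^r,\qquad D=\lambda^{r+2},\qquad n=\lfloor D^{1-\delta}\rfloor\le m/\lambda,\qquad\beta=200\,nm\lambda .$$

Let $q$ be the power of two in $[280\sqrt m,560\sqrt m)$. Let $\Delta$ be the least power of two exceeding $2(m\lambda+\tau\beta)$, and put $q'=q\Delta$. Then $q'$ is polynomial in $\lambda$, and $\log q'=O(\ln D)$ with an absolute constant.

**The system.** Draw $A,s,\xi$ as in Assumption 4.3 and $z$ uniformly from $\{\pm1\}^m$. Put $v=As+\xi+\Delta z$. The circuit has three stages.

1. It computes $A^{\mathsf T}a$ and $\langle v,a\rangle$ modulo $q'$. These gates depend only on $A$ and $v$.
2. It feeds the $\lambda\log_2q'$ binary digits $x$ of $A^{\mathsf T}a$ into the circuit of Lemma C.1, with modulus $q'$. The secret $\sigma$ has entry $-2^ds_i$ for digit $d$ of coordinate $i$. Thus $\langle\sigma,x\rangle=-\langle As,a\rangle$.
3. It adds $\langle v,a\rangle$ and obtains $\Delta\langle z,a\rangle+\langle\xi,a\rangle+\zeta\pmod{q'}$. Since $|\langle\xi,a\rangle+\zeta|<\Delta/2$, rounding recovers $o=\langle z,a\rangle\bmod q$ exactly. Lemma C.2, applied with zero noise, supplies the output.

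The size is $O(m\lambda\ln D+n\lambda\ln^5D)$, which is at most $D$ for large $\lambda$. The depth is $O(\ln D)$. Hence every such system lies in $\mathfrak M_D$.

**Simulating the episodes.** In episode $\ell$, the simulator of Lemma C.1 needs the number

$$-\langle v,a_\ell\rangle+\Delta o_\ell+\langle\xi,a_\ell\rangle+\eta_\ell\pmod{q'}.$$

Omit the term $\langle\xi,a_\ell\rangle$, whose absolute value is at most $m\lambda$. By (15), this changes the joint law by at most $\sqrt{3n}\,m\lambda/\beta<0.01$. Conditioning on $\mathcal A$ costs another $0.01$. Stopping the simulator after a sufficiently large polynomial number of steps costs at most $0.01$ more.

We obtain a polynomial-time procedure that generates the graph and $n$ episodes from $(A,v,(a_\ell,o_\ell)_{\ell\le n})$ alone. Jointly with $z$, its output is within total variation $0.03$ of the real data.

**The distinguisher.** Suppose that, for all large $D$, a polynomial-time estimator has error below $c=0.1/2800^2$ throughout $\mathfrak M_D$. Given a challenge $(A,u)$, proceed as follows.

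1. Draw $z$ and $a_1,\dots,a_n$ uniformly. Set $v=u+\Delta z$ and $o_\ell=\langle z,a_\ell\rangle\bmod q$.
2. Simulate the episodes, run the estimator, and form $\hat z=q\hat g/\rho$.
3. Accept if $\|\hat z-z\|\le\sqrt m/2$.

Suppose $u=As+\xi$. On real data, Markov's inequality gives $\|\hat g-g\|\le1/2800$ with probability at least $0.9$, and (16) then implies acceptance. The distinguisher therefore accepts with probability at least $0.87$.

Suppose instead that $u$ is uniform. Then $(A,v)$ is independent of $z$, and $\hat z$ depends on $z$ only through $o_1,\dots,o_n$. By Lemma C.3, the acceptance probability is at most $q^n\exp(-m/8)$. This tends to zero because $n\le m/\lambda$ and $\ln q=O(\ln\lambda)$.

The distinguisher has constant advantage, contradicting Assumption 4.3. ∎

## F Proof of Corollary 4.5

Run Algorithm 1 for every $j$ on the same episodes and add the outputs. The error $\hat g_j-\nabla_\theta J_j$ is supported on the parameter blocks in $\mathcal I^j_Q$, and each block occurs for at most $D$ values of $j$. Cauchy–Schwarz in each block gives

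$$\Big\|\sum_j(\hat g_j-\nabla_\theta J_j)\Big\|^2\le D\sum_j\|\hat g_j-\nabla_\theta J_j\|^2 ,$$

which proves the upper bound.

For the lower bound, take whichever of the two priors used for (5) gives the larger error on $\lfloor D/2\rfloor$ agents. Attach to the output a balanced binary tree of $\lfloor D/2\rfloor$ copy agents, each rewarded in state $1$. With a horizon of order $\ln D$, this multiplies the gradient by a known factor of order $D$ and reveals no further information.

Take $\lfloor N/D\rfloor$ independent copies with independent hidden parameters, and leave the remaining agents isolated. All dependency sets have size at most $D$. Data from one copy carry no information about another, so the Bayes risks add. The total is at least a constant times $(N/D)D^2$ times the right side of (5). ∎
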